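# The Memory–Regret Curve of Max-Min Fairness in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an agent who collects $K\ge2$ types of rewards along one trajectory of a communicating MDP, and who is judged by the smallest of the $K$ totals. The usual approach is to keep a running total for every type. We ask how much of this bookkeeping is necessary, and answer for every memory size above a small constant. With diameter $D$, horizon $T$, a known model and $M$ memory states, the worst-case regret is of order

$$\Big(\frac{D}{T\,M^{1/(K-1)}}\Big)^{1/3}+\sqrt{\frac DT},$$

up to a factor polynomial in $K$ and regardless of the number of states. Thus, for fixed $K,D$ and $1/3<\alpha\le1/2$, regret $O(T^{-\alpha})$ takes $(3\alpha-1)(K-1)\log_2T+O(1)$ bits. The upper bound uses $K-1$ randomized counters and extends to every Lipschitz objective. The lower bound holds even when the agent has a free clock.

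## 1. Model, and Related Literature

We work in the MDP-MMF model of (Cheung, 2020). An instance has a finite state space $\mathcal S$, a starting state $s_1$, finite action sets $\mathcal A_s$ and a horizon $T$. Playing $a_t$ at $s_t$ produces a state $s_{t+1}\sim p(\cdot|s_t,a_t)$ and a reward vector $V_t\in[0,1]^K$ with mean $v(s_t,a_t)$. The two may be correlated. We write $\bar V_{1:T}=\frac1T\sum_{t\le T}V_t$.

**Assumption 1.** *The diameter is at most $D$, where $2\le D\le T$. That is, for each target state there is a stationary policy, called its shortest-path policy, that reaches it from any state in at most $D$ expected steps.*

Call a distribution $x$ on state-action pairs *feasible* if

$$\sum_a x(s,a)=\sum_{s',a'}p(s|s',a')\,x(s',a')\qquad\forall s\in\mathcal S,$$

and let $v^x=\sum_{s,a}x(s,a)v(s,a)$. The benchmark and the regret are

$$\mathrm{opt}=\max_{x\text{ feasible}}\min_k v^x_k,\qquad \mathrm{Reg}=\mathrm{opt}-\min_k\bar V_{1:T,k}.$$

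An *$M$-state controller* has a memory $m_t\in\{1,\dots,M\}$, whose initial value may be random. It draws $a_t$ from a law depending on $(s_t,m_t)$, and then draws $m_{t+1}$ from a law depending on $(s_t,m_t,a_t,V_t,s_{t+1})$. These laws may be tailored to the instance and to $T$, so only the information carried between steps is charged. A controller is *clocked* if the laws may also depend on $t$. Our object of study is

$$\mathcal R(K,D,T,M)=\sup_{\text{instances}}\ \inf_{M\text{-state controllers}}\mathbb E[\mathrm{Reg}].$$

Our upper bounds are therefore planning results. Our lower bounds apply to learning algorithms too. Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change between lines.

**Literature Review.** Algorithm TMWU-UCRL2 (Cheung, 2020) computes multiplicative weights from the running totals. Its regret is $\tilde O(D/T^{1/3})$ plus a learning term. A fixed stationary policy can have constant regret (Cheung, 2019), and single-trajectory objectives generally call for history dependence (Mutti et al., 2023). The standard remedy appends discretized totals to the state (Peng et al., 2025), which takes $T^{O(K)}$ memory states. For one constraint and an unknown kernel, (Yu et al., 2026) reach the rate $\tilde O(T^{-1/2})$ with a register of order $T^{3/2}$ values.

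Memory is also studied in verification. (Brázdil et al., 2014), whose notion of controller we adopt, show that meeting several mean-payoff targets exactly can require infinite memory, while meeting them approximately requires none. (Dantam & Mayr, 2024) bound the memory needed for combined energy and mean-payoff objectives. These results concern infinite runs and give no rate in $T$. (Klaška et al., 2024) observe that memory improves finite-window averages, and give a hardness result and a numerical synthesis method. We know of no published matching bounds on the regret as a function of $M$.

## 2. Algorithm LEDGER

Algorithm 1 takes a feasible $x$, an orthogonal projection $\Pi$ of $\mathbb R^K$ with rank $d$, a real $L\ge1$ and an integer $r\ge1$. It aims to make $\bar V_{1:T}-v^x$ small in mean, and to make its projection small along the trajectory.

The agent follows the stationary policy of $x$ in episodes of random length. A *ledger* of $d$ counters records a rounded forecast of each episode's imbalance. While all counters are away from their limits, the agent lets the process run. Near a limit, the agent relocates. The rounding noise must itself be corrected by relocations, and the axes of the ledger are chosen so that this is affordable.

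**Episodes.** Let $\mu(s)=\sum_ax(s,a)$ and $\pi(a|s)=x(s,a)/\mu(s)$ on the support of $\mu$. Then $\mu$ is invariant under $\pi$, although $\pi$ may have many recurrent classes and may mix arbitrarily slowly. An episode runs $\pi$ and ends after each step with probability $1/L$. Let $Y$ be the sum of $V_t-v^x$ over an episode, and define the forecast

$$z(s)=\Pi\,\mathbb E[Y\mid\text{the episode starts at }s]/L .$$

We have $\mathbb E_\mu z=0$ and $\|z(s)\|\le\sqrt K$.

**Trips.** To make a *trip to a distribution $\beta$*, the agent returns to $s_1$ by its shortest-path policy and then applies the following rule.

**Lemma 1.** *For every distribution $\beta$ on $\mathcal S$, there is a memoryless randomized rule for acting and stopping which, started at $s_1$, stops at a state of law $\beta$ after at most $D$ expected steps.*

Given any past, a trip thus ends with law $\beta$ and takes at most $2D$ expected steps.

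**Axes.** The next lemma says that along each axis, the available steering is proportional to the rate at which that axis's counter will move. Both lemmas are proved in Appendix A.

**Lemma 2.** *The range of $\Pi$ has an orthonormal basis $e_1,\dots,e_d$ with the following property. Put $z_i=e_i^\top z$ and $\sigma_i=\mathbb E_\mu|z_i|$. There are functions $f_i:\mathcal S\to[-1,1]$ such that*

$$\mathbb E_\mu f_i=0,\qquad \mathbb E_\mu[f_iz]=\frac{\sigma_i}{2\sqrt K}\,e_i .$$

**The ledger.** We write ledger values $q$ in this basis. The *box* is $\{1,\dots,r\}^d$, and its *core* is $\{2,\dots,r-1\}^d$. The face $F_i^+$ consists of the points with $q_i=r+1$ and all other coordinates in $\{1,\dots,r\}$. The face $F_i^-$ is defined likewise with $q_i=0$. Let $\nu$ be the distribution with weights proportional to $1$ on the box and to $\sqrt K$ on the faces. Each $q$ has a starting law $\mu_q$ and a random increment $\xi$:

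- If $q$ is in the box, then $\mu_q=\mu$. At state $s$, the increment is $\xi=\operatorname{sign}(z_i(s))e_i$ with probability $|z_i(s)|/K$ for each $i$, and $\xi=0$ otherwise. This is well defined because $\sum_i|z_i(s)|\le K$.
- If $q\in F_i^\pm$, then $\mu_q=(1\mp f_i)\mu$. The increment is $\xi=\mp e_i$ with probability $\sigma_i/(2K^{3/2})$, and $\xi=0$ otherwise.

> **Algorithm 1** LEDGER
>
> 1. Draw $q_1\sim\nu$.
> 2. **for** episode $j=1,2,\dots$ **do**
>    - If $j=1$ or $q_j$ is outside the core, make a trip to $\mu_{q_j}$.
>    - Let $\hat s_j$ be the current state. Draw $\xi_j$ given $(q_j,\hat s_j)$, and set $q_{j+1}=q_j+\xi_j$.
>    - Run $\pi$, ending the episode after each step with probability $1/L$.

The memory holds the ledger and one of three modes: returning to $s_1$, applying Lemma 1, or running $\pi$. Hence $3(r+2)^d$ states suffice. The algorithm reads neither the time nor the rewards.

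For illustration, take the 3-state example of (Cheung, 2020), where two loops pay $(1,0)$ and $(0,1)$ and travel pays nothing. Let $\Pi$ project onto $(1,-1)$. The single counter rises on one loop and falls on the other, so it acts as a randomized timer. This special case combines approximate counting (Morris, 1978) with the lifted walk of (Diaconis et al., 2000).

## 3. Main Results and Analysis

Define

$$\Phi_d=\Big(\frac{D}{T\,M^{1/d}}\Big)^{1/3}+\sqrt{\frac DT}.$$

**Theorem 1.** *For all $K\ge2$, $T\ge D\ge2$ and $M\ge6$,*

$$cK^{-2}\,\Phi_{K-1}\ \le\ \mathcal R(K,D,T,M)\ \le\ CK^2\,\Phi_{K-1}.$$

*The lower bound holds for all $M\ge1$ and for clocked controllers, on an instance with at most $2K-1$ states and deterministic rewards.*

In particular, for $\epsilon\ge CK^2\sqrt{D/T}$, the number of bits needed for worst-case regret $\epsilon$ is

$$(K-1)\log_2\max\Big\{1,\frac{D}{T\epsilon^3}\Big\}\pm O(K\log K).$$

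Between the rates $T^{-1/3}$ and $T^{-1/2}$, each halving of the regret costs $3(K-1)$ bits. For fixed $K$, the rate $\sqrt{D/T}$ takes $\Theta((T/D)^{(K-1)/2})$ memory states. The exponential dependence on $K$ in state augmentation is therefore unavoidable, whatever statistic of the history is stored. We do not determine the best power of $K$ in front of $\Phi_{K-1}$.

The upper bound follows by applying the next theorem to an optimal $x$.

**Theorem 2.** *For every feasible $x$ and $M\ge6$, some $M$-state controller satisfies $\mathbb E\|\bar V_{1:T}-v^x\|\le CK^2\Phi_{K-1}$.*

The same regret bound thus holds for any 1-Lipschitz function of $\bar V_{1:T}$. Up to powers of $K$, max-min fairness is the hardest such objective at every memory size $M\ge6$. Appendix D shows that the curve is also tight for generalized Gini welfare and for MDPs with $K-1$ constraints.

Theorem 2 rests on the following guarantee for Algorithm 1, proved in Appendix B.

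**Proposition 1.** *Let $x$ be feasible, let $\Pi$ have rank $d\ge1$, and let $M\ge3$. There is an $M$-state controller for which $w=\bar V_{1:T}-v^x$ satisfies*

$$\|\mathbb Ew\|+\mathbb E\|\Pi w\|\le CK^2\Phi_d .$$

For max-min fairness this already suffices. Indeed, if $\Pi$ projects onto $\mathbf 1^\perp$ and $x$ is optimal, then $\mathrm{Reg}\le-\mathbf 1^\top w/K+\|\Pi w\|$. To control all $K$ directions with only $K-1$ counters, Appendix C deforms the MDP until one direction needs no counter.

**The hard instance.** A clock makes memory useless in a deterministic instance such as the 3-state example, so the lower bound needs random transitions. Let $d=K-1$ and $\ell\ge1$. In the rest of this section, $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$. The states are the *hub* $s_1=0$ and the $2d$ *sites* $\pm e_i$.

- At a site, the action *stay* triggers a *refresh* with probability $1/\ell$, and otherwise keeps the state. A refresh moves to a uniformly random site.
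- At a site, the action *leave* moves to the hub.
- At the hub, the agent names a site and moves there with probability $2/D$. Otherwise it remains at the hub.

The diameter is at most $1+D/2\le D$. The hub pays $0$, and site $s$ pays $\frac12(\mathbf 1+Ws)$, where $Ws=(s,-\mathbf 1^\top s)\in\mathbb R^K$. Every reward vector has average entry at most $1/2$, and always staying yields $v^x=\frac12\mathbf 1$. So $\mathrm{opt}=1/2$.

Let $X=\sum_{t\le T}s_t$, and let $H$ be the number of steps spent at the hub. The entries of $WX$ sum to zero, so $\max_k(-WX)_k\ge\|WX\|_1/(2K)$, and

$$\mathrm{Reg}=\frac{H+\max_k(-WX)_k}{2T}\ \ge\ \frac{H+\|X\|}{4KT}.\tag{1}$$

Refreshes create an imbalance that the agent can cancel only by visiting the hub. The next proposition bounds the cost of doing so with little memory.

**Proposition 2.** *Let $\rho=M^{1/d}$ and $1\le\ell\le T/(2400\,d\rho)$. Every clocked $M$-state controller satisfies*

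$$\mathbb E\|X\|\ge\frac1{128}\sqrt{\frac{T\ell}{d}}\qquad\text{or}\qquad \mathbb EH\ge T\min\Big\{\frac1{16},\frac{D}{9600\,\ell\rho}\Big\}.$$

*Proof of the lower bound in Theorem 1.* By (1), it suffices to find an instance with

$$\mathbb E[H+\|X\|]\ge cT\Phi_d/d.\tag{2}$$

Put $\delta=(D/(\rho T))^{1/3}\le1$ and $\ell=\delta^2T/(2400d)$.

Suppose $\ell\ge D$. Then $\delta\ge\sqrt{D/T}$, so $\Phi_d\le2\delta$ and $\delta^2\rho=D/(\delta T)\le1$. Proposition 2 applies, and gives $\mathbb E\|X\|\ge c\delta T/d$ or $\mathbb EH\ge\delta T/16$.

Suppose $\ell<D$. Then $\Phi_d\le C\sqrt{dD/T}$. Use instead the two sites $\pm e_1$ with the same rewards, no hub, and a single action that refreshes with probability $2/D$. The diameter is $D$, and (1) holds with $H=0$. The refreshes cut the horizon into $n$ intervals of lengths $G_i$, where $\mathbb En\le3T/D$. Given these lengths, $\|X\|$ is distributed as $|\sum_i\pm G_i|$ with independent fair signs. By Khintchine's inequality, its conditional mean is at least $(\sum_iG_i^2/3)^{1/2}\ge T/\sqrt{3n}$. Jensen's inequality gives $\mathbb E\|X\|\ge\sqrt{DT}/3$. □

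*Proof of Proposition 2.* Put $\lambda=\frac1{16}\sqrt{T\ell/d}$, so that $\lambda\ge\ell$. We assume $\mathbb E\|X\|\le\lambda/8$ and $\mathbb EH\le T/16$, and prove that $\mathbb EH\ge DT/(9600\ell\rho)$.

**Step 1: Every controller keeps an implicit ledger.** The pair $y_t=(s_t,m_t)$ is a time-inhomogeneous Markov chain on $N=(2d+1)M$ states. For $y=(s,m)$, define

$$h_t(y)=\mathbb E\Big[\sum_{u=t}^Ts_u\,\Big|\,y_t=y\Big],\qquad g_t(y)=\ell s-h_t(y),$$

with $h_{T+1}=0$. Informally, $g_t$ is the imbalance that the controller is going to cancel. Its drift is

$$b_t(y):=\mathbb E[g_{t+1}(y_{t+1})\mid y_t=y]-g_t(y)=\mathbb E[\ell(s_{t+1}-s_t)+s_t\mid y_t=y].$$

Given the action, the last expectation is zero for *stay*. Its $\ell_1$ norm is at most $\ell$ for *leave*, and equals $2\ell/D$ at the hub. The number of *leave* actions is at most the number of exits from the hub, whose mean is $2\mathbb EH/D$. Therefore

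$$\sum_{t\le T}\mathbb E\|b_t(y_t)\|_1\le4\ell\,\mathbb EH/D.\tag{3}$$

**Step 2: This ledger must often respond to refreshes in all $d$ directions.** Consider the martingale

$$Z_t=\mathbb E[X\mid y_1,\dots,y_t]=\sum_{u<t}s_u+h_t(y_t).$$

Its increment $\Delta_t=Z_{t+1}-Z_t$ is a function of $(y_t,y_{t+1})$. Fix $(t,y)$. Let $\kappa_t(y)$ be the probability of choosing *stay*, which is zero at the hub. Let $\bar\Delta_i^\pm$ be the mean of $\Delta_t$ given $y_t=y$ and a refresh to $\pm e_i$, and set

$$\varepsilon_i=(\bar\Delta_i^+-\bar\Delta_i^-)/(2\ell).$$

Call $(t,y)$ *responsive* if $\sum_i\|\varepsilon_i\|^2\le1/4$. Call it *good* if, in addition, $\mathbb P(y_t=y)\ge1/(8N)$. We claim that

$$\sum_{t\le T}\mathbb E\big[\kappa_t(y_t)\,\mathbf 1\{(t,y_t)\text{ is good}\}\big]\ge T/2.\tag{4}$$

Let $\phi(u)=\sqrt{\lambda^2+\|u\|^2}$ and $B(u,\Delta)=\phi(u+\Delta)-\phi(u)-\nabla\phi(u)^\top\Delta\ge0$. Since $Z_t$ is a martingale,

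$$\sum_{t\le T}\mathbb EB(Z_t,\Delta_t)=\mathbb E\phi(X)-\mathbb E\phi(Z_1)\le\mathbb E\|X\|\le\lambda/8.\tag{5}$$

The Hessian of $\phi$ is at least $I/(12\lambda)$ on the ball of radius $2\lambda$. Moreover, $B(u,\cdot)$ is convex and nondecreasing along rays from the origin. Hence

$$B(u,\Delta)\ge\frac{\min\{\|\Delta\|,\lambda\}^2}{24\lambda}\qquad\text{whenever }\|u\|\le\lambda .$$

Suppose that $\|Z_t\|\le\lambda$ and $(t,y_t)$ is not responsive. Apply Jensen's inequality on each refresh event, and use $\max_\pm\|\bar\Delta_i^\pm\|\ge\ell\|\varepsilon_i\|$ and $\lambda\ge\ell$. This gives

$$\mathbb E[B(Z_t,\Delta_t)\mid y_1,\dots,y_t]\ge\frac{\kappa_t(y_t)}{2d\ell}\cdot\frac{\ell^2\sum_i\min\{\|\varepsilon_i\|,1\}^2}{24\lambda}\ge\frac{\kappa_t(y_t)\,\ell}{192\,d\lambda}.\tag{6}$$

Now $\sum_t\mathbb E\kappa_t(y_t)\ge T-2\mathbb EH\ge7T/8$. We remove three kinds of steps from this sum:

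- Steps with $\|Z_t\|>\lambda$ contribute at most $T/8$, since $\mathbb E\|Z_t\|\le\lambda/8$.
- The remaining steps that are not responsive contribute at most $24d\lambda^2/\ell\le T/8$, by (5) and (6).
- Steps at values $y$ of probability below $1/(8N)$ contribute at most $T/8$.

This proves (4).

**Step 3: A responsive ledger with few values must spread.** Let $\theta$ be uniform on $[-1,1]^d$, and define

$$\Psi_t=\sup\ \mathbb E[\theta^\top g_t(y_t)],$$

where the supremum is over all couplings of $\theta$ and $y_t$. This is the maximal correlation functional of optimal transport; see (Ekeland et al., 2012). The independent coupling shows that $\Psi_1\ge0$. Also $\Psi_{T+1}\le\ell$, because $g_{T+1}(y_{T+1})=\ell s_{T+1}$.

We show that $\Psi_t$ grows at good steps. As in finite-memory estimation (Leighton & Rivest, 1986), the reason is that a variable with $N$ values cannot locate $\theta$ accurately.

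Take any coupling of $\theta$ and $y_t$, and let $(t,y)$ be good. Let $U$ be the matrix with rows $u_i=e_i-\varepsilon_i$. Its singular values are at least $1/2$, so $|\det U|\ge2^{-d}$. Given $y_t=y$, the vector $\theta$ has density at most $8N2^{-d}$, so $U\theta$ has density at most $8N$. Let $\zeta_i$ be a conditional median of $u_i^\top\theta$. Then

$$\chi_i=\operatorname{sign}(u_i^\top\theta-\zeta_i)$$

is a fair sign given $y_t=y$.

An $\ell_1$ ball of radius $da$ has volume $(2da)^d/d!\le(2\mathrm ea)^d$. For $a=(16N)^{-1/d}/(2\mathrm e)$, any such ball contains $U\theta$ with conditional probability at most $1/2$. Since $(16N)^{1/d}\le48\rho$, we obtain

$$\frac1d\sum_i\mathbb E[\chi_iu_i^\top\theta\mid y_t=y]=\frac1d\,\mathbb E\big[\|U\theta-\zeta\|_1\mid y_t=y\big]\ge\frac a2\ge\frac1{600\rho}.\tag{7}$$

Now generate $y_{t+1}$ from $y_t$ by the true dynamics with fresh randomness, with one exception. If $(t,y_t)$ is good and a refresh along axis $i$ occurs, send it to the site $\chi_ie_i$. Since $\chi_i$ is fair given $y_t$, the variable $y_{t+1}$ has its true law. We have therefore built a coupling of $\theta$ and $y_{t+1}$.

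The means of $g_{t+1}(y_{t+1})$ after refreshes to $e_i$ and to $-e_i$ differ by $2\ell u_i$. A refresh along axis $i$ has probability $\kappa_t(y_t)/(d\ell)$. Thus, in our coupling,

$$\mathbb E[g_{t+1}(y_{t+1})\mid\theta,y_t]=g_t(y_t)+b_t(y_t)+\mathbf 1\{\text{good}\}\,\frac{\kappa_t(y_t)}{d}\sum_i\chi_iu_i .$$

Take the inner product with $\theta$, apply (7), and optimize the initial coupling:

$$\Psi_{t+1}\ge\Psi_t-\mathbb E\|b_t(y_t)\|_1+\frac{\mathbb E[\kappa_t(y_t)\mathbf 1\{\text{good}\}]}{600\rho}.$$

Summing over $t$ with (3) and (4) gives

$$\ell\ \ge\ \frac{T}{1200\rho}-\frac{4\ell\,\mathbb EH}{D}.$$

Since $\ell\le T/(2400\rho)$, we conclude that $\mathbb EH\ge DT/(9600\ell\rho)$. □

## A. Proofs of Lemmas 1 and 2

### A.1. Proof of Lemma 1

We use the standard passage from occupation measures to policies (Altman, 1999). Consider first an agent who draws a target from $\beta$ and follows its shortest-path policy from $s_1$. Let $o(s,a)$ be the expected number of times $(s,a)$ is played before arrival. Then $\sum_{s,a}o(s,a)\le D$, and

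$$n(s):=\beta(s)+\sum_ao(s,a)=\mathbf 1\{s=s_1\}+\sum_{s',a'}p(s|s',a')\,o(s',a').$$

The memoryless rule stops at $s$ with probability $\beta(s)/n(s)$, and plays $a$ with probability $o(s,a)/n(s)$. It never reaches a state with $n(s)=0$. Its expected visit counts are the minimal nonnegative solution of its flow equations. The display shows that $n$ solves these equations, so the counts are at most $n$.

Consequently the rule takes at most $D$ expected steps, and stops at each $s$ with probability at most $\beta(s)$. It stops almost surely, so these probabilities equal $\beta(s)$. □

### A.2. Proof of Lemma 2

Let $E$ be the span of $\{z(s):\mu(s)>0\}$. The map $u\mapsto\mathbb E_\mu|u^\top z|$ is a norm on $E$. By John's theorem (John, 1948), a norm in dimension at most $K$ is within a factor $\sqrt K$ of an ellipsoidal norm. That is, there is a positive definite quadratic form $Q$ with

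$$Q(u)^{1/2}\le\mathbb E_\mu|u^\top z|\le\sqrt K\,Q(u)^{1/2}\qquad\forall u\in E.$$

Choose a Euclidean orthonormal basis of $E$ in which $Q(u)=\sum_i\lambda_i^2u_i^2$ with $\lambda_i>0$. Then $\sigma_i\le\sqrt K\lambda_i$, and hence

$$\mathbb E_\mu|u^\top z|\ge\lambda_i|u_i|\ge\sigma_i|u_i|/\sqrt K .$$

So the functional $u^\top z\mapsto\sigma_iu_i/\sqrt K$ has norm at most one on a subspace of $L^1(\mu)$. By the Hahn–Banach theorem, there is a function $\tilde f_i$ with $|\tilde f_i|\le1$ and $\mathbb E_\mu[\tilde f_iz]=\sigma_ie_i/\sqrt K$. Since $\mathbb E_\mu z=0$, the function $f_i=(\tilde f_i-\mathbb E_\mu\tilde f_i)/2$ has the required properties. Finally, complete the basis to one of the range of $\Pi$. The added vectors have $\sigma_i=0$, and we take $f_i=0$ for them. □

## B. Proof of Proposition 1

We let Algorithm 1 run beyond time $T$, and write $Y_j$ for the sum of $V_t-v^x$ over episode $j$. Lemma 3 controls the trips and the mean, and Lemma 4 controls the fluctuations.

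**Lemma 3.** *For every $j$, $\mathbb P(q_j=q,\hat s_j=s)=\nu(q)\mu_q(s)$. Consequently $\mathbb EY_j=0$, and each episode $j\ge2$ is preceded by a trip with probability at most $4K^{3/2}/r$.*

**Lemma 4.** *For every $n$, $\ \mathbb E\|\sum_{j\le n}\Pi Y_j\|\le2KL\sqrt n+2K^{3/2}rL$.*

### B.1. Proof of Lemma 3

The identity holds for $j=1$. Assume it for $j$. Because $\mathbb E_\mu z_i=0$, the ledger moves from a box point by each of $\pm e_i$ with probability $\sigma_i/(2K)$. From a point of $F_i^\pm$, it moves inward with a probability that is $\sqrt K$ times smaller. Detailed balance gives $q_{j+1}\sim\nu$.

If $q$ is outside the core, the trip ensures that $\hat s_{j+1}\sim\mu_q$ given $q_{j+1}=q$. If $q$ is in the core, all its neighbours are in the box. They share the same weight, starting law and increment rule, so

$$\mathbb P(q_{j+1}=q,\hat s_j=s)=\sum_\xi\nu(q-\xi)\,\mu(s)\,\mathbb P(\xi\mid s)=\nu(q)\mu(s).$$

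Given $\hat s_j$, the episode is independent of the ledger, and an episode preserves $\mu$. Hence $\hat s_{j+1}\sim\mu$ given $q_{j+1}=q$. This completes the induction.

Opposite faces have equal weights and their starting laws average to $\mu$. Thus $\hat s_j\sim\mu$, which gives $\mathbb EY_j=0$. The points outside the core have total weight at most $2dr^{d-1}(1+\sqrt K)$, out of at least $r^d$. This gives the bound on trips. □

### B.2. Proof of Lemma 4

Let $\mathcal F_j$ be the history up to the end of episode $j-1$, including $q_j$. We claim that

$$\mathbb E[\Pi Y_j-KL\,\xi_j\mid\mathcal F_j]=0.$$

If $q_j$ is in the box, both terms have mean $Lz(\hat s_j)$ given $\mathcal F_j$ and $\hat s_j$. If $q_j\in F_i^\pm$, a trip is made, so $\hat s_j\sim(1\mp f_i)\mu$ given $\mathcal F_j$. By Lemma 2, both terms then have mean $\mp L\sigma_ie_i/(2\sqrt K)$.

An episode length has second moment at most $2L^2$. So each of these martingale differences has $L^2$ norm at most $\sqrt{2K}L+KL\le2KL$, and their sum has $L^2$ norm at most $2KL\sqrt n$. Finally, $\sum_{j\le n}\xi_j=q_{n+1}-q_1$ has norm at most $2\sqrt K\,r$. □

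### B.3. Completing the Proof

Suppose $L\le T$, and let $n=\lceil T/L\rceil\le2T/L$. Let $G$ be the total length of the first $n$ episodes, and let $\Lambda$ be the total length of the trips preceding them. Episode $n$ ends at time $G+\Lambda$, so

$$\Big\|Tw-\sum_{j\le n}Y_j\Big\|_\infty\le2\Lambda+|G-T|.$$

The episode lengths are independent, with mean $L$ and variance at most $L^2$. Together with Lemma 3, this gives

$$\mathbb E|G-T|\le L\sqrt n+L\le3\sqrt{TL},\qquad \mathbb E\Lambda\le2D\big(1+4K^{3/2}n/r\big).$$

Combining these estimates with $\mathbb EY_j=0$ and Lemma 4,

$$\|\mathbb Ew\|+\mathbb E\|\Pi w\|\le CK^2\Big(\sqrt{\frac LT}+\frac{rL}{T}+\frac{D}{rL}+\frac DT\Big).\tag{8}$$

For $1\le r\le\sqrt{T/D}$, set $\delta=(D/(rT))^{1/3}$ and $L=\delta^2T$. Then $D\le L\le T$, and each of the four terms in parentheses is at most $\delta$.

If $M\ge3^{d+1}$, take

$$r=\big\lfloor\min\{(M/3)^{1/d}-2,\ \sqrt{T/D}\}\big\rfloor .$$

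The controller has at most $M$ states. Also $r\ge\frac1{12}\min\{M^{1/d},\sqrt{T/D}\}$, so $\delta\le C\Phi_d$.

If $3\le M<3^{d+1}$, discard the ledger and make a trip to $\mu$ before every episode. This uses three states. The $Y_j$ are then independent with mean zero, so (8) holds with $r=1$. Since $M^{1/d}\le9$, again $\delta\le C\Phi_d$. □

## C. Proof of Theorem 2

If $v^x$ maximizes a linear functional over the achievable reward vectors, no controller can overshoot it by much in that direction. Controlling the mean then controls that direction, without a counter. We reduce to this case by forcing occasional returns to $s_1$.

### C.1. Auxiliary Results

**Theorem 3** (Puterman, 1994; Bartlett & Tewari, 2009). *Consider an MDP with diameter at most $D'$ and scalar mean rewards $R(s,a)\in[-1,1]$. Let $R^*=\max_{x\text{ feasible}}\sum_{s,a}x(s,a)R(s,a)$. There is $\gamma:\mathcal S\to[0,2D']$ such that*

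$$R(s,a)+\sum_{s'}p(s'|s,a)\gamma(s')\le R^*+\gamma(s)\qquad\forall s,a.$$

**Lemma 5.** *Let $B\ge1$. Let $\gamma_t\in[0,B]$ be $\mathcal F_t$-measurable and $R_t\in[-1,1]$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E[R_t+\gamma_{t+1}\mid\mathcal F_t]\le\gamma_t$. Then*

$$\mathbb E\Big[\sum_{t\le T}R_t\Big]_+\le2B+\sqrt{3BT}.$$

*Proof.* Put $A_t=\mathbb E[R_t+\gamma_{t+1}\mid\mathcal F_t]$ and $\Delta_t=R_t+\gamma_{t+1}-A_t$. Then $\sum_tR_t\le B+\sum_t\Delta_t$. Since $B-A_t\ge B-\gamma_t\ge0$,

$$\begin{aligned}\mathbb E\Delta_t^2&=\mathbb E(B-\gamma_{t+1}-R_t)^2-\mathbb E(B-A_t)^2\\&\le\mathbb E(B-\gamma_{t+1})^2-\mathbb E(B-\gamma_t)^2+3B .\end{aligned}$$

The $\Delta_t$ are martingale differences, so telescoping gives $\mathbb E(\sum_t\Delta_t)^2\le B^2+3BT$. □

### C.2. The Deformed Instances

For $0\le\eta\le1/(2D)$, define an instance $\mathcal M_\eta$ by attaching to each state a flag, *free* or *bound*. The state $s_1$ is always free, and this overrides the rules below.

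- At a bound state, the only action is that of the shortest-path policy to $s_1$, and the flag stays bound.
- At a free state $s$, an action is a pair $(a,J)$ with $a\in\mathcal A_s$ and $J\subseteq\mathcal S$. The action $a$ is played. The next state is bound if it lies in $J$, and otherwise is bound with probability $\eta$.

Rewards are those of the original instance. An $M'$-state controller for $\mathcal M_\eta$ can be simulated on the original instance with $2M'$ states. The simulator stores the flag, and samples $J$ from its conditional law during the memory update.

The diameter of $\mathcal M_\eta$ is at most $5D$. To reach $(s,\text{free})$, repeat the following round: return to $s_1$ if bound, and then head for $s$ with $J=\emptyset$ until arriving or becoming bound. A round takes at most $2D$ expected steps, and succeeds with probability at least $1-\eta D\ge1/2$. To reach $(s,\text{bound})$, do the same with $J=\{s\}$, taking one extra step first if the start is $(s,\text{free})$.

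### C.3. Completing the Proof

If $T<5D$, the theorem follows from $\|w\|\le\sqrt K$. So assume $T\ge5D$. Let $\mathcal C_\eta$ be the compact convex set of reward vectors of feasible distributions of $\mathcal M_\eta$. The set $\{\eta:v^x\in\mathcal C_\eta\}$ contains $0$. It is closed, because the kernel is continuous in $\eta$ and the distributions lie in a compact set. Let $\eta^*$ be its maximum, and let $x'$ be feasible for $\mathcal M_{\eta^*}$ with reward vector $v^x$.

**Case 1: $\eta^*=1/(2D)$.** Run the stationary policy of $x'$, extended arbitrarily off its support. It hits $s_1$ from any state within $1/\eta^*+D=3D$ expected steps. It therefore has a unique invariant law, and its average reward is $v^x$.

For each $k$ and each sign, put $R_t=\pm(V_{t,k}-v^x_k)$. The expected sum of $R_t$ before hitting $s_1$, viewed as a function of the starting state, solves the Poisson equation and is at most $3D$ in absolute value. Lemma 5 with $B=6D$ gives $\mathbb E|w_k|\le C\sqrt{D/T}$. Summing over $k$ proves the theorem in this case.

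**Case 2: $\eta^*<1/(2D)$.** For $\eta>\eta^*$ we have $v^x\notin\mathcal C_\eta$. So there is a unit vector $\theta_\eta$ with $\theta_\eta^\top(u-v^x)\le0$ for all $u\in\mathcal C_\eta$. Apply Theorem 3 in $\mathcal M_\eta$ to the rewards $\theta_\eta^\top(v(s,a)-v^x)/\sqrt K$, for which $R^*\le0$. Let $\eta\downarrow\eta^*$ along a subsequence on which $\theta_\eta$ and the resulting functions converge. We obtain a unit vector $\theta$ and a function $\gamma$ with values in $[0,10D]$ such that, in $\mathcal M_{\eta^*}$,

$$\frac{\theta^\top(v(s,a)-v^x)}{\sqrt K}+\sum_{s'}p_{\eta^*}(s'|s,a)\gamma(s')\le\gamma(s)\qquad\forall s,a.$$

By Lemma 5, every controller for $\mathcal M_{\eta^*}$ satisfies $\mathbb E[\theta^\top w]_+\le C\sqrt{KD/T}$.

Now apply Proposition 1 in $\mathcal M_{\eta^*}$ to $x'$, with $\lfloor M/2\rfloor$ states and with $\Pi$ the projection onto $\theta^\perp$, which has rank $K-1$. Since $|\theta^\top w|=2[\theta^\top w]_+-\theta^\top w$,

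$$\mathbb E\|w\|\le\mathbb E\|\Pi w\|+2\,\mathbb E[\theta^\top w]_++\|\mathbb Ew\|\le CK^2\Phi_{K-1}.\qquad\square$$

## D. Other Objectives

**Corollary 1.** *For $M\ge6$, the worst-case loss of the best $M$-state controller is $\Theta(\Phi_{K-1})$ in both problems below. The constants depend only on $K$ and, in (a), on $\omega$.*

*(a) Generalized Gini welfare. The loss is $\max_xg(v^x)-\mathbb Eg(\bar V_{1:T})$, where $g(u)=\sum_k\omega_ku_{(k)}$. Here $u_{(1)}\le\dots\le u_{(K)}$ are the sorted entries, and $\omega$ is a nonincreasing, nonconstant probability vector.*

*(b) Constrained MDPs. An instance includes thresholds $\tau_1,\dots,\tau_{K-1}$ that some feasible $x$ meets. Let $v^\star$ be the maximum of $v^x_K$ subject to $v^x_k\ge\tau_k$ for $k<K$. The loss is*

$$[v^\star-\mathbb E\bar V_{1:T,K}]_++\sum_{k<K}\mathbb E[\tau_k-\bar V_{1:T,k}]_+ .$$

*Proof.* Theorem 2 gives both upper bounds. For the lower bounds we use the instances satisfying (2).

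In (a), the benchmark is $1/2$ and the loss equals $\mathbb E[H-g(WX)]/(2T)$. For any $u$ whose entries sum to zero,

$$-g(u)=\frac1K\sum_{j<k}(\omega_j-\omega_k)(u_{(k)}-u_{(j)})\ge\frac{\omega_1-\omega_K}{K}\max_k(-u_k).$$

The claim follows from (1) and (2).

In (b), take every $\tau_k=1/2$, so that $v^\star=1/2$. Put $w=\bar V_{1:T}-\frac12\mathbf 1$. Then $\mathbf 1^\top w=-KH/(2T)$, and $X_k=2Tw_k+H$ for $k<K$. Hence

$$\frac{\mathbb E[\|X\|_1+H]}{2T}\le\sum_{k<K}\mathbb E|w_k|+\frac{K\,\mathbb EH}{2T}=2\sum_{k<K}\mathbb E[-w_k]_+-\mathbb Ew_K .$$

The right side is at most twice the loss, and (2) completes the proof. □
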